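\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\fw}{\mathsf{fw}}
\newcommand{\bw}{\mathsf{bw}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Anc}{\mathsf{Anc}}
\newcommand{\width}{\mathsf{width}}
\newcommand{\Prep}{\mathsf{Prep}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{Without copying, time buys no space:\\
the memory of quantum and stochastic optics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A composite of cartesian optics can be run as a lens, which stores its input
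and recomputes the rest. We show that this space-time tradeoff disappears over
quantum channels and over stochastic matrices. Consider $n$ black-box quantum
optics whose wires carry $w$ qubits. Their composite has a representative with
a residual of $2w$ qubits. We prove that every implementation making $T$ calls
per pass nevertheless needs a residual of $n(w-9\log T-40)$ qubits. This holds
even if it may err with probability $1/2$, run the boxes backwards and in
superposition, and keep unlimited classical data. We then determine the memory
of every string diagram with sufficiently wide wires. Unless the number of
calls is exponential in the size of a wire, the least memory of a black-box
implementation is, to leading order, the width of the diagram under the best
ordering of its boxes. Over these two bases, the axioms of symmetric monoidal
categories therefore already contain every leading-order memory optimisation
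that such an implementation can perform.
\end{abstract}

\tableofcontents

\section{Introduction}

An optic runs forwards, waits for an answer, and runs backwards \cite{Riley}.
While waiting it holds a residual, and under composition these residuals
accumulate. Gavranovi\'c \cite{Gav} observed that over a cartesian base the
same composite can instead be run as a lens, which remembers only its input.
He identified this with gradient checkpointing and traced it to one rewrite:
sliding a morphism through the copy map. He asked how other space-time
tradeoffs can be recovered, and later suggested that such rewrites could be a
foundation for compiler optimisations \cite[Section 6.3.1]{Thesis}.

Optics are needed alongside lenses because many bases are not cartesian. Two
leading examples are probability \cite{Smithe} and quantum theory, where optics
model combs \cite{CDP,HC}. In both, the copying rewrite is unsound. This does
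not settle whether a tradeoff exists, because these bases have equations of
their own. In fact, every optic over them still has a representative whose
residual is bounded in terms of its interfaces alone. An algorithm has many
ways of trying to reach that representative. It can rerun a box, undo it,
teleport through it, encode several residuals together, or exchange qubits for
classical data.

We prove that none of these gives a substantial saving before the time becomes
exponential. For a composite of black-box quantum optics, $T$ calls save only
$O(\log T)$ qubits of each residual (Theorem~\ref{thm:chain}). Saving a
constant fraction of the memory takes exponential time, and in exponential time
one can learn the boxes outright.

We then show that this is an instance of a general law. The monoidal axioms let
us run the boxes of a string diagram in different orders, and the best order
has a certain width. For every diagram with sufficiently wide wires, this
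syntactic quantity is, up to lower-order terms, the memory needed by the best
black-box algorithm. We prove this for quantum channels
(Theorem~\ref{thm:diagram}) and for stochastic matrices
(Theorem~\ref{thm:stoch}).

The proofs have two ingredients. The first is a family of boxes that make a
fresh random choice whenever they are used, so that a lost output cannot be
made again. The second is a storage lemma, which says that the outputs cannot
be compressed either.

\subsection{Earlier work.}

For deterministic chains, Griewank \cite{Griewank} gives logarithmic overhead
in both time and space. Hopcroft, Paul and Valiant \cite{HPV} show that
recomputation evaluates any bounded-degree circuit of size $n$ with
$O(n/\log n)$ stored values. Lower bounds for deterministic black boxes come
from the pebbling reductions of \cite{DNW,DKW}, whose guessing argument we
reuse in the stochastic case.

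The memory cost of a \emph{known} quantum comb is studied in \cite{BDPS}.
Reordering gates to reuse qubits is studied in \cite{DeCross}, and circuit
cutting \cite{Peng} saves further qubits at exponential cost. The obstructions
of \cite{MTD} concern cutting schemes that act locally. Widths of string
diagrams are developed categorically in \cite{DS}.

The closest lower bound we know is Zhandry's \cite{ZhandrySpace}, which also
uses gates that produce unknown states. It concerns unitary algorithms, and by
design does not apply to algorithms that discard qubits. Hao, Huang and Liu
\cite{HHL} allow discarding, and prove a polynomial time gap for a particular
short-output problem with classical and quantum memory counted together. We
allow discarding, leave classical memory free, and obtain the leading constant
for every diagram.

We borrow the hybrid argument from \cite{BBBV} and random phase states from
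\cite{JLS}. Reading Fourier monomials as a record of past calls is the idea
behind compressed oracles \cite{ZhandryRecord}. Paying a factor $2^S$ to remove
$S$ qubits of memory is standard \cite{KSW,CGLQ}.

\subsection{Notation.}

Logarithms are in base $2$, and all Hilbert spaces are finite-dimensional. For
a random vector $\Phi$ we put $\|\Phi\|_p=(\E\|\Phi\|^p)^{1/p}$. By a
\emph{hybrid argument} we mean replacing the factors of a product of
contractions one at a time. The total error is at most the sum of the one-step
errors, each evaluated on the vector of the modified run.

\section{Optics without copying}

Take $n$ optics over quantum channels,
\[
 \fw_i:A\to M_i\otimes A,\qquad \bw_i:M_i\otimes A'\to A'
 \qquad(1\le i\le n),
\]
where $A$ and $A'$ have $k$ qubits and $M_i$ has $m_i$ qubits. Their composite
runs $\fw_1,\dots,\fw_n$, exchanges an $A$ for an $A'$ with the outside world,
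and runs $\bw_n,\dots,\bw_1$. We call the moment of exchange \emph{the hole}.
The residual held at the hole is $M=M_1\otimes\dots\otimes M_n$.

Denotationally, most of it is unnecessary. Discarding $M$ from the forward pass
leaves a channel $A\to A$. Its minimal Stinespring dilation has an environment
$Z$ of dimension at most $4^k$. By uniqueness of dilations, the forward pass is
this dilation followed by a channel $Z\to M$. Moving that channel to the
backward pass is a reparameterisation in the sense of \cite{Gav}, and it leaves
a residual of at most $2k$ qubits for every $n$.

There is an operational difference from the cartesian case. A lens is assembled
from the given morphisms without looking inside them. The dilation was computed
from their matrices.

\subsection{What is an implementation?}

Since we want lower bounds, we give implementations as much freedom as we can.

\begin{definition}[Black boxes]
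A box $v$ is specified by a unitary $U_v$ on
$\In_v\otimes\Out_v\otimes\Anc_v$, where $\Anc_v$ is a copy of $\Out_v$. It
denotes the channel that sets $\Out_v\otimes\Anc_v$ to $\ket0$, applies $U_v$,
and keeps only $\Out_v$. Every channel arises in this way. An \emph{instance}
is a choice of all the $U_v$.

A \emph{call} $O$ acts on one copy of all these registers and on an index
register. The index selects, possibly in superposition, a box $v$ and one of
$U_v$, $U_v^\dagger$, $\overline{U_v}$, $U_v^{\mathsf T}$ or the identity.
\end{definition}

In our hard instances each $U_v$ is a real symmetric involution that ignores
$\Anc_v$, so its four variants coincide.

\begin{definition}[Implementation]\label{def:impl}
An \emph{implementation} of the composite with time $T$ and space $S$ is an
optic with the following properties.
\begin{itemize}
\item Each pass consists of at most $T$ calls, interleaved with arbitrary
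channels that do not depend on the instance.
\item The residual consists of $S$ qubits and a classical register of any size.
\end{itemize}
It has \emph{error} $\varepsilon$ if, on every instance, every experiment that
uses it once accepts with probability within $\varepsilon$ of the probability
for the true composite.
\end{definition}

Memory is charged only at the hole. The experiment may depend on the instance.
By padding, we may assume that each pass makes exactly $T$ calls.

In the proofs we replace each interleaved channel by an isometry with a fresh
environment, into which classical values are copied. A run is then a vector.
Later operations never touch an earlier environment, so components with
different classical values stay orthogonal.

\subsection{What can time buy?}

The plain composite has time $n$ and space $\sum_i m_i$. With enough time, the
short representative can be reached as well.

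\begin{proposition}\label{prop:learn}
For every $\varepsilon>0$ there is an implementation with error $\varepsilon$,
space $2k$, and time polynomial in $n$, $1/\varepsilon$ and
$2^{k+\max_i m_i}$.
\end{proposition}

\begin{proof}
Use process tomography to estimate each of the $2n$ channels, with
diamond-norm error and failure probability at most $\varepsilon/4n$. Keep the
estimates in the classical register, and run the short representative of their
composite.
\end{proof}

This is a poor substitute for a lens, which reaches constant space with
$O(n^2)$ calls however large the wires are. We want to know whether anything
efficient lies between these two implementations. To decide that, we first need
data that cannot be compressed.

\section{Analytic interlude: storing random states}

A \emph{token} of dimension $N$ is a vector
$\psi=N^{-1/2}\sum_{z=1}^N s_z\ket z$ with independent uniform signs $s_z$.
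Different tokens use independent signs.

We use Bonami's inequality \cite[Theorem 9.21]{ODonnell}. If $\Phi$ is a
polynomial of degree at most $d$ in independent uniform signs, then
\begin{equation}\label{eq:bonami}
 \|\Phi\|_p\le(p-1)^{d/2}\|\Phi\|_2\qquad(p\ge2).
\end{equation}
The cited statement is for real values. It extends to Hilbert-space values by
the triangle inequality in $L^{p/2}$, applied to the squares of the real
coordinates.

We need to describe a computation that starts from $S$ qubits, can test for
certain tokens but cannot create them, and succeeds only if it presents all of
them. We do this by allowing each test to be switched off.

\begin{definition}[Reader]
Let $(\psi_e)_{e\in I}$ be tokens of dimensions $N_e$. A \emph{reader} of
length $L$ consists of a fixed isometry $W:\C^{2^S}\to H_0$ and contractions
$A_t^J:H_{t-1}\to H_t$, for $1\le t\le L$ and $J\subseteq I$, such that:
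\begin{enumerate}
\item[(R1)] $A_t^J$ depends only on the tokens in $J$.
\item[(R2)] For $e\notin J$, the difference $X=A_t^{J\cup\{e\}}-A_t^J$
satisfies $X=XP_e$. Here $P_e$ is $\proj{\psi_e}$ on a tensor factor of
$H_{t-1}$ determined by $e$ and $t$.\footnote{If step $t$ ignores $e$, then
$X=0$ and no such factor is required.}
\item[(R3)] $A_L^J\cdots A_1^JW=0$ whenever $J\ne I$.
\end{enumerate}
Its \emph{value} is the operator $\mathcal A=A_L^I\cdots A_1^IW$.
\end{definition}

\begin{lemma}[Storage]\label{lem:storage}
Let $\Psi\in\C^{2^S}\otimes H$ be a polynomial of degree at most $d\ge1$ in the
signs of the tokens. The value of any reader satisfies
\[
 \|(\mathcal A\otimes1)\Psi\|_2^2
 \le 3\cdot2^S\prod_{e\in I}\frac{20dL^2}{N_e}\cdot\|\Psi\|_2^2 .
\]
\end{lemma}

\begin{proof}
For $\tau\in\{1,\dots,L+1\}^I$, let $\mathcal A(\tau)$ be the product that
uses $J=\{e:\tau_e\le t\}$ at step $t$. By (R3), and then by telescoping in
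each coordinate,
\[
 \mathcal A=\sum_{J\subseteq I}(-1)^{|I\setminus J|}A_L^J\cdots A_1^JW
 =\sum_{\tau\in\{1,\dots,L\}^I}\ \sum_{u\in\{0,1\}^I}
   (-1)^{|u|}\mathcal A(\tau+u).
\]
Fix $\tau$ and put $I_t=\{e:\tau_e=t\}$. The coordinate $u_e$ affects only step
$\tau_e$. So the inner sum factors as $B_L\cdots B_1W$, where
\[
 B_t=\sum_{J\subseteq I_t}(-1)^{|I_t\setminus J|}A_t^{\{e:\tau_e<t\}\cup J}.
\]
This operator has norm at most $2^{|I_t|}$ and depends only on tokens with
$\tau_e\le t$. By (R2), either it is zero or $B_t=B_tP_e$ for every $e\in I_t$.
Thus each token first enters a nonzero product through a projector $P_e$,
applied to a vector independent of that token.

For a fixed vector $\phi=\sum_z\ket z\phi_z$ we have
$\|P_e\phi\|=N_e^{-1/2}\|\sum_zs_z\phi_z\|$. Hence \eqref{eq:bonami} gives
$\|P_e\phi\|_p\le\sqrt{(p-1)/N_e}\,\|\phi\|$. Integrate out the tokens in
reverse order of entry and sum over $\tau$. For every fixed unit vector $b$
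this gives
\[
 \|\mathcal Ab\|_p\le\prod_e2L\sqrt{(p-1)/N_e}.
\]

Let $g$ be the squared operator norm of $\mathcal A$. It is at most
$\sum_b\|\mathcal Ab\|^2$, where $b$ runs over an orthonormal basis of
$\C^{2^S}$. Taking $p=4d+2$, we get
$\|g\|_{2d+1}\le2^S\prod_e(20dL^2/N_e)$. H\"older's inequality and
\eqref{eq:bonami} now give
\[
 \E\bigl[g\|\Psi\|^2\bigr]\le\|g\|_{2d+1}\|\Psi\|_{2+1/d}^2
 \le\|g\|_{2d+1}(1+1/d)^d\|\Psi\|_2^2 ,
\]
and $(1+1/d)^d<3$.
\end{proof}

\begin{remark}\label{rem:classical}
The bound is relative to $\|\Psi\|_2$, and $\Psi$ need not be physically
preparable. This is why classical memory is free. We apply the lemma separately
to the orthogonal component for each classical value, and add the results.
\end{remark}

We also need a box that cannot be steered. For a real unit vector
$\phi\perp\ket0$, the reflection
\[
 \Prep(\phi)=1-(\ket0-\phi)(\ket0-\phi)^\dagger
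\]
exchanges $\ket0$ and $\phi$. Suppose $\phi$ is the uniform superposition of
$K$ orthonormal vectors, and $\phi'$ is the uniform superposition of all but
one of them. The unit normals of the two reflections have inner product
$(1+\sqrt{1-1/K})/2\ge\sqrt{1-1/K}$. Therefore
\begin{equation}\label{eq:delete}
 \|\Prep(\phi)-\Prep(\phi')\|\le2/\sqrt K .
\end{equation}

\section{Quantum optics}

We can now answer the question of Section 2.2.

\begin{theorem}[No quantum checkpointing]\label{thm:chain}
Let $T\ge1$ and $\lambda=9\log T+40$, and suppose that $k$ and all $m_i$ are at
least $\lambda$. Every implementation of the composite of $n$ quantum optics
with time $T$ and error at most $1/2$ has space
\[
 S\ge\sum_{i=1}^n(m_i-\lambda).
\]
\end{theorem}

The loss $\lambda$ depends only on $T$. For polynomial time and wires of
$C\log n$ qubits, with $C$ a large enough constant, the residual must have
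$\Omega(n\log n)$ qubits. A representative with $O(\log n)$ qubits exists all
the same.

\subsection{A chain that cannot be replayed}

Let $K=2^\kappa$ be the least power of two with $K\ge2^{12}T^3$. Then
$\kappa\le3\log T+13$, so $N_i:=2^{m_i-2\kappa-1}\ge K$. We use only $\kappa$
qubits of each interface wire.

Form a layered graph with vertices $(i,x)$, for $0\le i\le n$ and
$x\in\{0,1\}^\kappa$. For $1\le i\le n$ it has an edge $a=(i,x,x')$ from each
\emph{tail} $(i-1,x)$ to each \emph{head} $(i,x')$. Give each edge a token
$\psi_a$ of dimension $N_i$. Give each vertex an independent uniform \emph{tag}
$y(i,x)\in\{0,1\}^\kappa$. Put
\[
 \hat\psi_a=\ket{1,x,x'}\otimes\psi_a\in M_i,\qquad
 \phi_{i,x}=K^{-1/2}\sum_{x'}\hat\psi_{(i,x,x')}\otimes\ket{x'} .
\]
The unitaries of $\fw_i$ and $\bw_i$ are
\[
 F_i=\sum_x\proj x\otimes\Prep(\phi_{i,x}),\qquad
 G_i=1+\sum_{a=(i,x,x')}\Gamma_a ,
\]
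where
\[
 \Gamma_a=\proj{\hat\psi_a}\otimes\proj{y(i,x')}\otimes(X^{y(i-1,x)}-1)
\]
and $X^y$ adds $y$ bitwise to the output register.

So a forward box takes a random step and issues the token of that edge. A
backward box, shown a token and the tag of its head, reveals the tag of its
tail.

Our experiment supplies $\ket0$ and measures the forward output, obtaining
$x_n$. It replies with $y(n,x_n)$, and accepts if the final output is $y(0,0)$.
The true composite is always accepted.

\subsection{Which tokens had to be stored?}

We would like to say that an implementation has walked along one path to
$(n,x_n)$ and must keep the tokens of that path. A quantum run has no
transcript from which to read the path. We read it from the monomials in the
signs instead.

All monomials are multilinear, and the norm $\|\cdot\|_2$ averages over signs
and tags. Call a monomial \emph{sparse} if, for each vertex, it contains at
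most one variable from the edges with that head.

\begin{lemma}\label{lem:before}
At the end of the forward pass, the run is within $8T^{3/2}/\sqrt K$ of a
vector $\Psi$ with $\|\Psi\|_2\le1$ that is independent of the tags and is a
combination of sparse monomials of degree at most $2T$. Classical values are
still recorded in the environment of $\Psi$.
\end{lemma}

\begin{proof}
See the appendix.
\end{proof}

Fix the measured value $x_n$. Call an edge \emph{odd} in a monomial if the
monomial contains an odd number of its variables. To find the \emph{trail} of a
monomial, start at $(n,x_n)$. As long as the current vertex is the head of
exactly one odd edge, follow that edge backwards.

Let $\pi$ be a path ending at $(n,x_n)$, possibly of length zero. Let
$\mathcal L_\pi$ be the space of vector-valued functions of signs and tags such
that:
\begin{itemize}
\item every edge of $\pi$ is odd in every monomial that occurs;
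\item no variable of any other edge with head on $\pi$ occurs;
\item there is no dependence on tags of vertices off $\pi$.
\end{itemize}
All monomials occurring in $\mathcal L_\pi$ have trail $\pi$, so these spaces
are mutually orthogonal. A sparse monomial with trail $\pi$ satisfies the first
two conditions. Hence the $x_n$-component of $\Psi$ is a sum
$\sum_\pi\Psi_\pi$ with $\Psi_\pi\in\mathcal L_\pi$. Appending the reply
$\ket{y(n,x_n)}$ preserves $\mathcal L_\pi$.

Define a modified call $O^\pi$ as follows. For each vertex $(i,x')$ of $\pi$
with $i\ge1$, delete the term $x'$ from every $\phi_{i,x}$ and renormalise. In
each $G_i$, delete all $\Gamma_a$ with $a\notin\pi$. This call tests the tokens
of $\pi$ and never issues them.

\begin{lemma}\label{lem:after}
The call $O^\pi$ preserves $\mathcal L_\pi$. For any vectors
$\Phi_\pi\in\mathcal L_\pi$,
\[
 \Bigl\|\sum_\pi(O-O^\pi)\Phi_\pi\Bigr\|_2
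 \le\frac3{\sqrt K}\Bigl\|\sum_\pi\Phi_\pi\Bigr\|_2 .
\]
\end{lemma}

\begin{proof}
See the appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
By the two lemmas and a hybrid argument, we may run the backward pass on each
$\Psi_\pi$ with calls $O^\pi$. The total error is at most
$(8T^{3/2}+3T)/\sqrt K$. The acceptance projector involves no signs, so the
accepted vectors for different pairs $(x_n,\pi)$ are orthogonal. It is enough
to bound each of them relative to $\|\Psi_\pi\|_2$.

If $\pi$ does not start at $(0,0)$, its final vector is independent of
$y(0,0)$. Its accepted part has norm at most $\|\Psi_\pi\|_2/\sqrt K$.

Otherwise, let $a_1,\dots,a_n$ be the edges of $\pi$ and $y_0,\dots,y_n$ its
tags. The vector $\Psi_\pi$ is independent of the tags. We may therefore treat
them as fresh registers in uniform superposition, on which the reply and the
calls are controlled. This does not change any $2$-norm. Let $Q_i$ project
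register $i$ onto the uniform superposition.

The operator $\Gamma_{a_i}$ is self-adjoint and tests equality with $y_i$, so
\[
 \|\Gamma_{a_i}Q_i\|=\|Q_i\Gamma_{a_i}\|\le2/\sqrt K .
\]
For $i<n$, replace it by $\Gamma_i'=(1-Q_i)\Gamma_{a_i}(1-Q_i)$. Put
$\Gamma_n'=\Gamma_{a_n}$. The calls remain contractions, since
\[
 1+\Gamma_i'=Q_i+(1-Q_i)(1+\Gamma_{a_i})(1-Q_i)\qquad(i<n).
\]
These replacements cost at most $4T\|\Psi_\pi\|_2/\sqrt K$. Acceptance has norm
at most $1/\sqrt K$ on the range of $Q_0$. At a further cost of
$\|\Psi_\pi\|_2/\sqrt K$, it therefore suffices to bound the final vector after
applying $1-Q_0$.

Fix the signs of all edges off $\pi$. We claim that the backward pass, followed
by $1-Q_0$, is a reader of length $T$ for $\psi_{a_1},\dots,\psi_{a_n}$.
Switching off token $i$ means deleting $\Gamma_i'$. The isometry $W$ prepares
the tag registers, supplies the reply, and runs up to the first call.
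Conditions (R1) and (R2) hold by construction.

For (R3), suppose token $i$ is off. Registers $0,\dots,i-1$ start in uniform
superposition. The only remaining terms that touch them are the $\Gamma_j'$
with $j<i$, and each of these vanishes on the range of $Q_j$. So the registers
stay uniform, and $1-Q_0$ annihilates the result.

Apply Lemma~\ref{lem:storage} with $d=2T$, together with
Remark~\ref{rem:classical}. The remaining vector has norm at most
$\beta\|\Psi_\pi\|_2$, where
\[
 \beta^2=3\cdot2^S\prod_i\frac{40T^3}{N_i}.
\]
Adding the errors, the average acceptance probability $p$ satisfies
\[
 \sqrt p\le\beta+16T^{3/2}/\sqrt K\le\beta+1/4 .
\]
Since $p\ge1/2$, we have $\beta^2>1/5$. Finally,
$\log(N_i/40T^3)\ge m_i-9\log T-33$, so
\[
 S\ge\sum_i(m_i-9\log T-33)-4\ge\sum_i(m_i-\lambda).\qedhere
\]
\end{proof}

\section{String diagrams}

The boxes of a composite optic can be run in only one order. A general diagram
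admits many, and some use less memory than others. We now show that choosing
the order is essentially the only optimisation.

Let $D$ be a finite acyclic string diagram with $n\ge1$ distinct black boxes
and a set $E$ of wires. Wire $e$ carries $w_e$ qubits. Its source is a box or
the input boundary, and its target is a box or the output boundary. We assume
that every box has a directed path to the output boundary, since other boxes
cannot affect the result.

\begin{definition}[Width]
A \emph{schedule} is a linear order of the boxes compatible with the wires. For
$0\le j\le n$, its cut $C_j$ is the set of wires that are available, and not
yet consumed, after its first $j$ boxes. We put
\[
 \width_\lambda(D)=\min_{\text{schedules}}\ \max_j\sum_{e\in C_j}(w_e-\lambda).
\]
\end{definition}

There is now no distinguished hole, so we charge for memory between all calls.

\begin{definition}
An \emph{algorithm} with time $T$ and space $S$ has a memory of $S$ qubits and
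a classical register of any size. It loads the input into memory by a channel,
performs $T$ steps, and produces its output from memory by a channel. A step
maps memory to memory and consists of a channel, a call and another channel,
with unrestricted workspace in between. None of these channels depends on the
instance. Error is defined as in Definition~\ref{def:impl}.
\end{definition}

Following the best schedule implements $D$ exactly, with time $n$ and space
$\width_0(D)$.

\begin{theorem}[Memory is width]\label{thm:diagram}
There is an absolute constant $c$ with the following property. Let $T\ge2$ and
$\lambda=c\,n^2\log(|E|T)$, and suppose that all $w_e\ge\lambda$. Every
algorithm that implements $D$ with time $T$ and error at most $1/2$ has space
$S\ge\width_\lambda(D)$.
\end{theorem}

For example, fix the shape of $D$ and put $w$ qubits on every wire. For any
time bound $n\le T\le2^{o(w)}$, the least space is $(1-o(1))\width_0(D)$ as
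$w\to\infty$.

The idea is to single out one sequence of random choices, one choice per box.
Each of these choices has a small amplitude. A run that makes any of them twice
is therefore negligible even compared with an honest run. What is left uses
each box once, and so follows a schedule.

\begin{proof}
Let $K=2^\kappa$ be the least power of two with $K\ge2^{10}T^2(2nT)^{2n+2}$.
Put $N_e=2^{w_e-n\kappa-1}$ and $B=240|E|T^3$. Since $n\le|E|$, a large enough
$c$ ensures that
\begin{equation}\label{eq:parameters}
 B/N_e\le2^{-(w_e-\lambda)}/(3K^{n+1}).
\end{equation}

\emph{The instance.}
A \emph{label} for a wire assigns a number in $\{1,\dots,K\}$ to its source box
and to every ancestor of that box. An input wire has only the empty label.
Encode labels as nonzero strings of $n\kappa+1$ bits. For each wire $e$ and
label $\ell$, take a token $\psi_{e,\ell}$ of dimension $N_e$ and put
$\hat\psi_{e,\ell}=\ket\ell\otimes\psi_{e,\ell}$. When $\ell$ assigns numbers
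to more boxes, we restrict it as needed.

For a box $v$ and an assignment $\ell$ to its strict ancestors, put
\[
 \Pi_{v,\ell}=\bigotimes_{e\text{ into }v}\proj{\hat\psi_{e,\ell}},\qquad
 \phi_{v,\ell}=K^{-1/2}\sum_{\rho=1}^K\
   \bigotimes_{e\text{ out of }v}\hat\psi_{e,(\ell,\rho)} .
\]
The projectors $\Pi_{v,\ell}$ are orthogonal for different $\ell$. Thus
\[
 U_v=1+\sum_\ell\Pi_{v,\ell}\otimes(\Prep(\phi_{v,\ell})-1)
\]
is a real symmetric involution.

For an assignment $r$ to all boxes, let $\Pi^r$ project onto
$\bigotimes_e\hat\psi_{e,r}$, with $e$ ranging over the output wires. These
projectors are orthogonal because every box leads to an output. Our experiment
supplies the tokens of the input wires and accepts with the projector
$\Pi=\sum_r\Pi^r$. The true diagram is always accepted.

\emph{The expansion.}
Consider any algorithm with $S<\width_\lambda(D)$, and let $\Phi$ be its final
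vector. Fix $r$, and write $\psi_e=\psi_{e,r}$. In each $U_v$, delete the term
$\rho=r_v$ from the one vector $\phi_{v,\ell}$ whose $\ell$ agrees with $r$,
and renormalise. This gives a call $O^0$ and a decomposition
\[
 O=O^0+\Delta,\qquad\Delta=\sum_v\Delta_v .
\]
The $\Delta_v$ act on orthogonal values of the index, so
$\|\Delta\|\le2/\sqrt K\le1$ by \eqref{eq:delete}.

The call $O^0$ depends on $\psi_e$ only through the projector onto it. The same
is true of $\Delta_v$, unless $v$ is the source of $e$. If $v$ is the target of
$e$, that projector is a factor of $\Delta_v$. Replacing any of these
projectors by zero leaves $O^0$, $\Delta_v$ and $\Pi^r$ contractions. This is
how we switch tokens off. It satisfies (R1) and (R2) in any part of a run that
contains no $\Delta_v$ for the sources of those tokens.

Expand the calls from first to last, stopping at the $(n+1)$st insertion of
$\Delta$. The stopped terms have total norm at most
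$T^{n+1}(2/\sqrt K)^{n+1}$. In the other terms, expand each $\Delta$ as
$\sum_v\Delta_v$. This gives at most $(nT+1)^n$ terms, each with at most $n$
insertions. We claim that each of them, followed by $\Pi^r$, has squared
$2$-norm at most $K^{-n-1}$.

We will apply Lemma~\ref{lem:storage} with all tokens not being read held
fixed. We have $L\le T+1\le2T$ and may take $d=3|E|T$, so $20dL^2\le B$.

\emph{Case 1: a token is demanded before it is issued.}
Suppose some wire $e$ leaves a box $v$ and is tested, by an insertion of its
target or by $\Pi^r$, with no earlier insertion of $\Delta_v$. The term up to
and including that test is a reader for $\psi_e$, starting from a vector
independent of $\psi_e$. The lemma with $S=0$ bounds its squared norm by
$3B/N_e\le K^{-n-1}$. The later factors are contractions.

\emph{Case 2: this never happens.}
Working backwards from the outputs, every box is inserted, and after its
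predecessors. There are at most $n$ insertions, so each box is inserted exactly
once and the insertions form a schedule. One of its cuts $C_j$ has
$\sum_{e\in C_j}(w_e-\lambda)>S$. In particular, $C_j$ is nonempty.

Split the term at the memory just after its $j$th insertion, or at the initial
memory if $j=0$. The first part produces a polynomial of degree at most $d$ and
norm at most $1$. The second part inserts no source of a wire in $C_j$. It also
vanishes if any token of $C_j$ is switched off, because the target of that wire
is still to come. So it is a reader for these tokens. By
Lemma~\ref{lem:storage}, Remark~\ref{rem:classical} and
\eqref{eq:parameters}, the squared norm of the term is at most
\[
 3\cdot2^S\prod_{e\in C_j}\frac B{N_e}\le K^{-n-1}.
\]

\emph{Summing up.}
We have shown that $\|\Pi^r\Phi\|_2\le2(2nT)^{n+1}K^{-(n+1)/2}$. There are
$K^n$ assignments $r$, so
\begin{equation}\label{eq:accept}
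 \|\Pi\Phi\|_2^2\le\frac{4(2nT)^{2n+2}}K\le\frac1{256T^2}.
\end{equation}
On some instance, the algorithm therefore has error greater than $1/2$.
\end{proof}

Circuit cutting is usually asked only to estimate a measurement result. This
weaker task needs just as much memory.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:diagram}, suppose that $D$ has no
inputs. Feed all its outputs into one more black box, whose output is promised
to be a definite bit. Predicting that bit with probability $2/3$ in time $T$
requires space $\width_\lambda(D)$.
\end{corollary}

\begin{proof}
Use the instance above. Give the last box the unitary $1+\Pi\otimes(X^b-1)$,
for a uniform bit $b$. Suppose $S<\width_\lambda(D)$. For $b=0$ this unitary is
the identity, so \eqref{eq:accept} applies to its input register just before
each call. By a hybrid argument, the runs for $b=0$ and $b=1$ differ by at most
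$2T/(16T)=1/8$. The average success probability is then at most $1/2+1/16$.
\end{proof}

\subsection{What happens with probability?}

In the stochastic setting, wires carry bits and boxes are stochastic matrices.
A call takes a box and an input and returns a fresh sample. Algorithms are
randomised, and their space counts all stored bits.

Values can now be copied, but a box cannot be slid through the copy map. Again
a short residual can be reached in exponential time. Store the input and output
of the forward pass, and later rerun that pass until it gives the same output.
This takes at most $2^k$ attempts on average. The lower bound also survives,
now with a logarithmic loss for every diagram.

\begin{theorem}\label{thm:stoch}
There is an absolute constant $c$ such that the following hold over stochastic
matrices, for time $T\ge2$ and error at most $1/2$.
\begin{enumerate}
\item If all wires of $D$ carry at least $\lambda=c\log(|E|T)$ bits, every
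algorithm implementing $D$ has space at least $\width_\lambda(D)$.
\item If $k$ and all $m_i$ are at least $\lambda=c\log(nT)$, every
implementation of a composite of $n$ optics has a residual of at least
$\sum_im_i-(n+1)\lambda$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}
See the appendix.
\end{proof}

\begin{remark}
A classical programmer can escape Theorem~\ref{thm:stoch} by exposing the
random seed of each box, which makes the box a function again. The natural
quantum counterpart is to expose a unitary dilation.
Theorems~\ref{thm:chain} and~\ref{thm:diagram} already allow this, and it does
not help.
\end{remark}

\subsection{What remains open?}

Our bounds are worst-case statements about black boxes. They leave room for a
compiler that uses equations satisfied by particular boxes. They also say
nothing about wires small enough for tomography to be cheap.

There is one quantitative gap. The loss per wire is logarithmic for quantum
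optics and for all stochastic diagrams, whereas Theorem~\ref{thm:diagram} has
an extra factor $n^2$. We conjecture that Theorem~\ref{thm:diagram} also holds
with $\lambda=O(\log(|E|T))$.

\begin{thebibliography}{BBBV97}

\bibitem[BBBV97]{BBBV} C.~Bennett, E.~Bernstein, G.~Brassard and U.~Vazirani.
Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26, 1997.

\bibitem[BDPS12]{BDPS} A.~Bisio, G.~M. D'Ariano, P.~Perinotti and M.~Sedl\'ak.
Memory cost of quantum protocols. \emph{Phys. Rev. A} 85, 2012.

\bibitem[CDP09]{CDP} G.~Chiribella, G.~M. D'Ariano and P.~Perinotti.
Theoretical framework for quantum networks. \emph{Phys. Rev. A} 80, 2009.

\bibitem[CGLQ20]{CGLQ} K.-M. Chung, S.~Guo, Q.~Liu and L.~Qian. Tight quantum
time-space tradeoffs for function inversion. \emph{FOCS}, 2020.

\bibitem[DCKF23]{DeCross} M.~DeCross, E.~Chertkov, M.~Kohagen and M.~Foss-Feig.
Qubit-reuse compilation with mid-circuit measurement and reset.
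\emph{Phys. Rev. X} 13, 2023.

\bibitem[DKW11]{DKW} S.~Dziembowski, T.~Kazana and D.~Wichs. One-time
computable self-erasing functions. \emph{TCC}, 2011.

\bibitem[DNW05]{DNW} C.~Dwork, M.~Naor and H.~Wee. Pebbling and proofs of work.
\emph{CRYPTO}, 2005.

\bibitem[DS23]{DS} E.~Di Lavore and P.~Soboci\'nski. Monoidal width.
\emph{Log. Methods Comput. Sci.} 19, 2023.

\bibitem[Gav22]{Gav} B.~Gavranovi\'c. Space-time tradeoffs of lenses and optics
via higher category theory. arXiv:2209.09351.

\bibitem[Gav24]{Thesis} B.~Gavranovi\'c. Fundamental components of deep
learning: a category-theoretic approach. arXiv:2403.13001.

\bibitem[Gri92]{Griewank} A.~Griewank. Achieving logarithmic growth of temporal
and spatial complexity in reverse automatic differentiation.
\emph{Optim. Methods Softw.} 1, 1992.

\bibitem[HC22]{HC} J.~Hefford and C.~Comfort. Coend optics for quantum combs.
arXiv:2205.09027.

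\bibitem[HHL26]{HHL} Z.~Hao, Z.~Huang and Q.~Liu. On the need for (quantum)
memory with short outputs. arXiv:2602.23763.

\bibitem[HPV77]{HPV} J.~Hopcroft, W.~Paul and L.~Valiant. On time versus space.
\emph{J. ACM} 24, 1977.

\bibitem[JLS18]{JLS} Z.~Ji, Y.-K. Liu and F.~Song. Pseudorandom quantum states.
\emph{CRYPTO}, 2018.

\bibitem[KSW07]{KSW} H.~Klauck, R.~\v{S}palek and R.~de Wolf. Quantum and
classical strong direct product theorems and optimal time-space tradeoffs.
\emph{SIAM J. Comput.} 36, 2007.

\bibitem[MTD23]{MTD} S.~Marshall, J.~Tura and V.~Dunjko. All this for one
qubit? Bounds on local circuit cutting schemes. arXiv:2303.13422.

\bibitem[O'D14]{ODonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem[PHOW20]{Peng} T.~Peng, A.~Harrow, M.~Ozols and X.~Wu. Simulating large
quantum circuits on a small quantum computer. \emph{Phys. Rev. Lett.} 125,
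2020.

\bibitem[Ril18]{Riley} M.~Riley. Categories of optics. arXiv:1809.00738.

\bibitem[Smi20]{Smithe} T.~St.~Clere Smithe. Bayesian updates compose
optically. arXiv:2006.01631.

\bibitem[Zha19]{ZhandryRecord} M.~Zhandry. How to record quantum queries, and
applications to quantum indifferentiability. \emph{CRYPTO}, 2019.

\bibitem[Zha24]{ZhandrySpace} M.~Zhandry. The space-time cost of purifying
quantum computations. arXiv:2401.07974.

\end{thebibliography}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:before}]
First replace every $G_i$ in the forward pass by the identity. The modified run
is independent of the tags. For such a vector $\Phi$, let $\Phi_a$ be its
component in which the input $M_i$ carries the label of the edge $a$. The
vectors $\Gamma_a\Phi$ are orthogonal. Averaging over the tag of the head of
$a$ gives
\begin{equation}\label{eq:guess}
 \|\Gamma_a\Phi\|_2^2\le(4/K)\|\Phi_a\|_2^2 .
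\end{equation}
So the replacement costs at most $2T/\sqrt K$.

Next, delete all non-sparse monomials after each call. This is an orthogonal
projection for $\|\cdot\|_2$, and it commutes with the implementation's
isometries. Each call raises the degree by at most $2$.

To bound what is deleted, fix the controls $i$ and $x$, whose values give
orthogonal blocks. Write $\phi=\phi_{i,x}$ and $\eta=\sqrt{2T/K}$. Let $\Phi$
be a combination of sparse monomials of degree less than $2T$. We consider the
two operations from which $\Prep(\phi)$ is built.

\emph{Tensoring with $\phi$.} The result is an orthogonal sum, over $(x',z)$,
of copies of $\Phi$ multiplied by $(KN_i)^{-1/2}s_{(i,x,x'),z}$. Multiplication
by a sign permutes the monomials. It makes a sparse monomial non-sparse only if
$(i,x')$ is among the at most $2T$ heads already present. So the non-sparse
part has norm at most $\eta\|\Phi\|_2$.

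\emph{Applying $\phi^\dagger$.} The result is
$(KN_i)^{-1/2}\sum_{a,z}s_{a,z}\Phi_{a,z}$, where
$\sum_{a,z}\|\Phi_{a,z}\|_2^2\le\|\Phi\|_2^2$. A non-sparse monomial $\mu$ can
arise from the summand $(a,z)$ only if $\mu s_{a,z}$ is sparse. This forces
$s_{a,z}$ to occur in $\mu$, which leaves at most $2T$ summands. By
Cauchy--Schwarz and Parseval, the non-sparse part again has norm at most
$\eta\|\Phi\|_2$.

Both operations are contractions, and
\[
 \Prep(\phi)=1-\proj0+\phi\bra0+\ket0\phi^\dagger-\phi\phi^\dagger .
\]
Each deletion therefore costs at most $4\eta$. The total error is at most
$2T/\sqrt K+4T\eta\le8T^{3/2}/\sqrt K$. The isometries that record classical
values have not been changed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:after}]
The modified forward boxes involve no tags and no edges with head on $\pi$. For
$a\in\pi$, the operator $\Gamma_a$ is even in the signs of $a$ and involves no
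other signs. It involves only tags on $\pi$. So $O^\pi$ preserves
$\mathcal L_\pi$.

Next we show that, for $\Phi\in\mathcal L_\pi$,
\begin{equation}\label{eq:onetrail}
 \|(O-O^\pi)\Phi\|_2\le2\|\Phi\|_2/\sqrt K .
\end{equation}
For forward boxes this is \eqref{eq:delete}. For backward boxes, take an edge
$a\notin\pi$. If its head is off $\pi$, then $\Phi$ is independent of the tag
of that head, and \eqref{eq:guess} holds. If its head is on $\pi$, then $\Phi$
is independent of $\psi_a$. Averaging over $\psi_a$ gives \eqref{eq:guess} with
$4/N_i\le4/K$. Summing the orthogonal terms proves \eqref{eq:onetrail}.

It remains to check that errors from different trails overlap very little.
Split the call into orthogonal blocks according to the index and the tail
$(i-1,x)$. For $F_i$ we read $x$ from the input, and for $G_i$ from the label
on $M_i$. These blocks are preserved by $O$ and by every $O^\pi$. Within one
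block, the only signs that these operators involve belong to edges leaving
$(i-1,x)$.

Suppose a monomial $\nu$ occurs in this block of $(O-O^\pi)\Phi_\pi$. Away from
those edges, it agrees with a monomial $\mu$ of trail $\pi$. So $\nu$
determines $\pi$ from layer $n$ down to layer $i$, or until $\pi$ stops. If
$\pi$ reaches a vertex in layer $i$, then $\nu$ determines which edges into
that vertex are odd in $\mu$, except for the single edge from $(i-1,x)$. Once
that parity is chosen, $\nu$ determines the rest of $\pi$.

Hence $\nu$ occurs for at most two paths $\pi$ in each block. Cauchy--Schwarz,
Parseval and \eqref{eq:onetrail} give
\[
 \Bigl\|\sum_\pi(O-O^\pi)\Phi_\pi\Bigr\|_2^2
 \le2\sum_\pi\|(O-O^\pi)\Phi_\pi\|_2^2
 \le\frac8K\Bigl\|\sum_\pi\Phi_\pi\Bigr\|_2^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
We begin with the first statement. Let $K=2^\kappa$ be the least power of two
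with $K\ge100|E|T^2$, and put $N_e=2^{w_e-2\kappa-1}$. For a large enough $c$
we have $N_e\ge K$ and
\[
 \theta:=4T\,2^{2\kappa+1-\lambda}\le\frac1{100|E|T}.
\]

\emph{The instance.}
A value on wire $e$ consists of a flag, a name $u\in\mathbb Z_K$, a masked
share $h\in\mathbb Z_K$, and a password $z\in\{1,\dots,N_e\}$. The instance is
given by independent uniformly random functions
$p_e:\mathbb Z_K\to\mathbb Z_K$ and $z_e:\mathbb Z_K^2\to\{1,\dots,N_e\}$. A
value is \emph{valid} if its flag is $1$ and $z=z_e(u,h)$. Its \emph{share} is
$h-p_e(u)$.

A box with an invalid input returns zeros. Otherwise it issues valid outputs
with fresh uniform names. All its output shares but the last are uniform. The
last is chosen so that the input and output shares have the same sum.

The experiment issues valid inputs with share zero. It accepts if the outputs
are valid and their shares sum to zero. The true diagram is always accepted.

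\emph{Guessing passwords.}
Start the algorithm at a fixed time from a fixed memory value, and let
$C\subseteq E$. Consider the event that on each wire of $C$ it presents a valid
value that has not been issued since that time. The final output counts as a
presentation.

Condition on the past, including which presented values were valid. The
passwords that have been neither issued nor correctly presented are then
independent, and each is uniform on at least $N_e-T$ values. A union bound over
the time of first success on each wire bounds the probability of the event by
\begin{equation}\label{eq:password}
 \prod_{e\in C}\frac{T+1}{N_e-T}\le\prod_{e\in C}\frac{4T}{N_e}.
\end{equation}

\emph{An accepted run contains a schedule.}
The probability that a name is issued twice on some wire is at most
$|E|T^2/K\le1/100$. By the guessing argument, the probability that a valid
value is presented before being issued is at most $4|E|T/K\le2/100$.

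Until one of these events occurs, the run can be coupled with an ideal run. In
the ideal run, issued triples $(u,h,z)$ are uniform, shares are recorded
privately, and only issued values are valid. The algorithm's view of the ideal
run is independent of the shares.

Fix such a view with valid outputs. Let $H$ contain the calls that issued those
outputs and, recursively, the calls that issued the inputs of calls in $H$.
Every box has a call in $H$. Suppose some box has two, and let $v$ be the last
such box in a topological order.

Each output wire of $v$ leads to the boundary or to a box with just one call in
$H$. So just one value on that wire is used by $H$ or by the final output. Each
of the two calls to $v$ has a used output. Hence the first also has an unused
output.

Change the random shares of the first call by adding $\delta$ to a used output
and subtracting $\delta$ from an unused one. Keep the random draws of all other
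calls fixed. This preserves the distribution. Every later box has one call in
$H$, and each output of that call is used once. So $\delta$ is passed along a
single path to the boundary, and the final sum changes by $\delta$. The final
sum is therefore uniform, and the view is accepted with probability
$1/K\le1/100$.

Outside events of total probability $4/100$, an accepted run thus has exactly
one call per box in $H$, and these calls form a schedule. Consider any of its
cuts, at the time it is reached. The values on that cut are presented later and
are never issued again.

\emph{The schedule does not fit.}
Suppose $S<\width_\lambda(D)$. Then one of those cuts $C$ has
$\sum_{e\in C}(w_e-\lambda)>S$. From that time on, the run agrees with one of
the $2^S$ runs started from a fixed memory value with the same subsequent
randomness. By \eqref{eq:password}, for a given time and a given $C$ this has
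probability at most
\[
 2^S\prod_{e\in C}\frac{4T}{N_e}\le\theta^{|C|}.
\]
Summing over times and nonempty sets $C$ gives at most
$(T+1)((1+\theta)^{|E|}-1)\le4/100$. The average acceptance probability is at
most $8/100$, a contradiction.

\emph{Optics.}
For the second statement, let the experiment fill the hole with one more box of
the same kind, which is called exactly once. The resulting diagram has $3n+2$
wires, and the run has at most $2T+1$ calls. The schedule in an accepted run
includes the call at the hole. The cut just after it consists of
$M_1,\dots,M_n$ and the reply.

At that moment the implementation holds its residual and the reply, which is
$S+k$ bits. Applying the last estimate at this one time gives
$S+k\ge\sum_i(m_i-\lambda)+(k-\lambda)$, as required.
\end{proof}

\end{document}
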